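\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sc}{\operatorname{Sc}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Ft}{\widetilde F}
\newcommand{\Gt}{\widetilde\Gamma}
\newcommand{\Mt}{\widetilde M}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\title{Jump-Independent Multilevel Convergence for $H(\mathrm{curl})$\\ in Three Dimensions at Nearly Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lowest-order edge element discretizations of $\nabla\times(\mu\nabla\times u)+\beta_0u$ on uniformly refined meshes of a simply connected Lipschitz polyhedron with connected boundary. The shift $\beta_0>0$ is constant, and $\mu$ takes an arbitrary positive value on each cell of the finest mesh. Shen, Brannick, Falgout, Kahl and Schroder proved a two-grid bound independent of $\mu$ under a smoothing assumption, for an interpolation that is dense in three dimensions. For vertex-patch Schwarz smoothing we remove the assumption. In two dimensions their refinement-based interpolation needs no change. In three dimensions we add three variables per coarse face, which also makes it sparse. An example on cubic meshes shows that, without a change, no local smoother is robust. Our main result is a three-dimensional multilevel iteration with energy-norm convergence factor at most $1/2$ for all $\mu$, $\beta_0$ and mesh sizes. For $n$ unknowns, its setup and each of its steps take $O(n\log^c n)$ operations in exact arithmetic. The setup is randomized and succeeds with probability at least $1-1/n$.
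\end{abstract}

\noindent\textbf{Key words.} algebraic multigrid, $H(\mathrm{curl})$, coefficient jumps, ideal interpolation, graph Laplacians

\section{Introduction}\label{sec:intro}
Multigrid methods solve a sparse symmetric positive definite (SPD) system
\begin{equation}\label{eq:system}
Au=f,\qquad A\in\mathbb R^{n\times n},
\end{equation}
by combining a smoother with a coarse space that contains the errors the smoother misses. For edge element discretizations of the curl--curl equation, these errors include discrete gradients. If the coefficient $\mu$ of the curl--curl term has large jumps, they also include fields whose curl circulates inside the region where $\mu$ is small. That region may consist of many channels, each one cell wide.

Gradients are well understood. The smoothers of Hiptmair~\cite{Hip98} and of Arnold, Falk and Winther~\cite{AFW}, and the auxiliary space preconditioner of Hiptmair and Xu~\cite{HX}, are optimal for constant coefficients. Hu~\cite{Hu} analyzed the latter for jumps between subdomains. Jones and Lee~\cite{JL} introduced operator-dependent interpolation for variable coefficients on structured grids.

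For general coefficients, two-level methods with spectral coarse spaces have convergence bounds governed by an eigenvalue threshold; see \cite{BDNT,MZ} and the recent algebraic theory of Krzysik, Southworth and Al Daas~\cite{KSA}. To our knowledge, these results do not come with a nearly linear bound on the total work for arbitrary $\mu$. Nearly linear solvers do exist for graph Laplacians with arbitrary weights~\cite{ST,KS}. They have been used to solve combinatorial $1$-Laplacians of certain complexes in $\mathbb R^3$~\cite{Cohen,BN,DZ}, but that problem differs from a weighted curl--curl term plus a mass term.

The closest work is that of Shen, Brannick, Falgout, Kahl and Schroder~\cite{S}. They take sums along coarse edges as coarse variables and extend them harmonically. Their convergence result \cite[Corollary~3.4]{S} is a two-grid bound independent of $\mu$. It assumes an exact coarse solve and a smoothing inequality that holds uniformly in $\mu$. Their three-dimensional experiments suggest that this inequality fails for their smoother. Moreover, their interpolation is dense in three dimensions, and they leave a sparse multilevel method as an open problem.

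In this work we obtain jump-independent convergence without a smoothing assumption and, in three dimensions, without an exact coarse solve. We work on uniformly refined meshes of a simply connected Lipschitz polyhedron with connected boundary. The shift is constant, and $\mu$ is arbitrary on the cells of the finest mesh. There are three results.
\begin{enumerate}
\item Theorem~\ref{thm:twogrid} is an unconditional two-grid bound with sparse interpolation and vertex-patch smoothing. In two dimensions it concerns the refinement-based interpolation of~\cite{S} itself. In three dimensions it uses additional variables on coarse faces.
\item Theorem~\ref{thm:lower} shows, on cubic meshes, that the three-dimensional refinement-based interpolation of~\cite{S} is not robust with any local smoother. It also shows that a smoother acting over $r$ cells requires at least a constant times $n/r$ coarse variables.
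\item Theorem~\ref{thm:main}, the main result, gives a three-dimensional multilevel iteration with convergence factor at most $1/2$. The setup and each step cost $O(n\log^cn)$ operations, independently of the values and the arrangement of $\mu$. The setup is randomized, and operations are counted in exact real arithmetic.
\end{enumerate}

The multilevel method is not a recursive application of the two-grid method. It separates the energy into a weighted graph term and a sum of coarse moments of the curl. Passing to the next level changes the relevant operator by a factor of at most four and halves the size of the graph. A cycle with two recursive calls therefore does about the same work on every level, and its condition number grows only linearly in the number of levels.

Several tools are borrowed. The polynomial recursion is that of Axelsson and Vassilevski~\cite{AV}. Treating fluxes as circulations on the dual graph, and correcting them along a spanning tree, follows \cite{Cohen,KOSZ}. Sparsifying Schur complements piece by piece~\cite{DKPRS,GHP} and chains of diagonally shifted matrices~\cite{LMP} are known techniques in graph algorithms. Our contribution is a hierarchy for the curl--curl operator in which these tools apply with constants that balance.

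Section~\ref{sec:background} fixes the setting and quotes the results we use. Section~\ref{sec:twogrid} proves the two-grid results, Section~\ref{sec:multilevel} constructs and analyzes the multilevel method, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:background}
\subsection{The Curl--Curl Equation}\label{sec:setting}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, simply connected Lipschitz polyhedron with connected boundary. We consider
\[
\nabla\times(\mu\nabla\times u)+\beta_0u=f\quad\text{in }\Omega,\qquad u\times \mathbf n=0\quad\text{on }\partial\Omega .
\]
Fix a conforming coarsest mesh of simplices, or of parallelograms or parallelepipeds. Refine it uniformly $L\ge2$ times, using the rule of~\cite{Bey} for tetrahedra. We number the meshes from the finest, $\T_0$, to the coarsest, $\T_L$, and write $h_k=2^kh$ for the mesh size of $\T_k$. The shift $\beta_0>0$ is constant. The coefficient $\mu$ equals an arbitrary number $\mu_T>0$ on each $T\in\T_0$.

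We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on $\Omega$ and the coarsest mesh, and $a\simeq b$ for a two-sided bound. The same convention applies to $O(\cdot)$. In particular, such constants do not depend on $L$, $\mu$ or $\beta_0$. The notation $\Ot(\cdot)$ also hides a factor $\log^cn$ with an absolute constant $c$. For symmetric matrices, $\preceq$ and $\simeq$ refer to quadratic forms, and $X\approx_\eps Y$ means $e^{-\eps}Y\preceq X\preceq e^{\eps}Y$. The Euclidean norm is $|\cdot|$, and $|v|_X^2=v^TXv$. We write $\|\cdot\|_X$ for the norms associated with $A$ and with the smoother.

Lowest-order N\'ed\'elec elements on $\T_0$, with boundary unknowns removed, give \eqref{eq:system} with
\[
A=A^{(s)}(\mu)+\beta_0A^{(m)},\qquad n\simeq2^{dL}.
\]
Here $A^{(s)}(\mu)$ is the stiffness matrix and $A^{(m)}$ the mass matrix. The field with edge integrals $u$ is denoted by $u_h$. By scaling~\cite{Hip02},
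\begin{equation}\label{eq:mass}
|u|_{A^{(m)}}^2=\|u_h\|_{L^2}^2\simeq h^{d-2}|u|^2 .
\end{equation}
Let $G$ be the incidence matrix from interior vertices to interior edges. For $d=3$, let $C$ and $D$ be the incidence matrices from interior edges to interior faces and from interior faces to cells. The assumptions on $\Omega$ give, on each mesh,
\begin{equation}\label{eq:exact}
\ker G=\{0\},\qquad \ker C=\range G,\qquad \Z:=\ker D=\range C .
\end{equation}
Thus $\Z$ is the space of circulations on the dual graph, whose vertices are the cells and whose edges are the interior faces.

\subsection{The Generalized AMG Theory}
For a smoother $M$ and an interpolation $P$, the two-grid error propagator is
\[
E_{TG}=(I-M^{-1}A)(I-\Pi_A(P)),
\]
where $\Pi_A(P)$ is the $A$-orthogonal projection onto $\range P$. Suppose that $M+M^T-A$ is SPD, and put $\Mt=M(M+M^T-A)^{-1}M^T$. If $RP=I$, the generalized algebraic multigrid (AMG) theory~\cite{FV} gives
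\begin{equation}\label{eq:gamg}
\|E_{TG}\|_A^2\le1-\frac1K,\qquad K=\sup_{e\ne0}\frac{\|(I-PR)e\|_{\Mt}^2}{\|e\|_A^2}.
\end{equation}
For the operators of~\cite{S}, Corollary~3.4 of that paper states that $K\lesssim C_{\rm sm}$, provided that
\begin{equation}\label{eq:smoothing}
\|z\|_{\Mt}^2\le C_{\rm sm}\|z\|_A^2\qquad\text{for all }z\in\ker R .
\end{equation}

\subsection{Graph Laplacians}
We use two published algorithms. Their costs are counted in exact real arithmetic and do not depend on the edge weights.

\begin{proposition}\label{prop:graph}
Let $\Lambda$ be the Laplacian of a connected multigraph with $m=\Ot(n)$ edges and positive weights. Each of the following constructions fails with probability at most $n^{-a}$, for any fixed $a$.
\begin{enumerate}
\item[(i)] For $n^{-O(1)}\le\delta\le1/2$, one can construct in $\Ot(m)$ operations a symmetric linear operator $Y\approx_\delta\Lambda^\dagger$ that is applied in $\Ot(m)$ operations.
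\item[(ii)] For a vertex set $U$ and $0<\eps\le1/2$, one can construct in $\Ot(m\eps^{-2})$ operations a Laplacian $\widetilde\Lambda$ on $U$ with $\Ot(|U|\eps^{-2})$ edges such that $\widetilde\Lambda\approx_\eps\Sc(\Lambda)$. Here $\Sc(\Lambda)$ is the Schur complement onto $U$.
\end{enumerate}
\end{proposition}

Part (i) is the approximate Cholesky factorization of Kyng and Sachdeva \cite[Theorem~3.1]{KS}, followed by $O(\log(1/\delta))$ Richardson steps. Their bound on the expected time becomes a worst-case bound by restarting $O(\log n)$ times. Part (ii) is \cite[Theorem~2.2]{DKPRS}. Part (i) also applies to $(G^TG)^{-1}$. Indeed, $G^TG$ is obtained from the Laplacian of the edge graph by merging all boundary vertices and grounding the merged vertex.

\section{Refinement-based Coarse Variables}\label{sec:twogrid}
In this section the fine mesh is $\T_0$ and the coarse mesh is $\T_1$.

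\subsection{Sparse interpolation}
We call a fine edge \emph{exterior} if it lies in the boundary of a coarse cell, and \emph{interior} otherwise. In three dimensions this differs from~\cite{S}, where only the halves of coarse edges are exterior. Keeping the unknowns on faces is standard in substructuring~\cite{TW}. With subscripts $I$ and $E$ for the two sets, $A_{II}$ has one diagonal block for each coarse cell. The block size is $3$ for a triangle, $4$ for a parallelogram, $1$ for a tetrahedron and $6$ for a parallelepiped.

Let $\mathcal N$ be the set of fine vertices in $\Omega$ that are midpoints of coarse edges or, for $d=3$, centers of quadrilateral coarse faces. Associate with $\nu\in\mathcal N$ the two halves of its coarse edge, or the four fine edges of its face that meet at $\nu$. Let $s_\nu(v)$ be the sum of the entries of $v$ on these edges, oriented toward $\nu$. These groups of edges are disjoint. Hence
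\[
\mathcal U=\{v_E:\ s_\nu(v)=0\text{ for all }\nu\in\mathcal N\}
\]
has an orthonormal basis whose members are each supported in one coarse edge or face. We take this basis as the rows of $R_E$.

For every $e\in\mathbb R^n$ there is a unique nodal vector $\phi=\phi(e)$, supported on $\mathcal N$, such that $(e-G\phi)_E\in\mathcal U$. At a midpoint, $2\phi_\nu=s_\nu(e)$. At a face center, $4\phi_\nu$ is $s_\nu(e)$ plus the values of $\phi$ at the four surrounding midpoints. In particular, $|\phi(e)|\lesssim|e|$. Define
\begin{equation}\label{eq:RP}
Re=R_E\bigl(e-G\phi(e)\bigr)_E,\qquad
P=\begin{bmatrix}-A_{II}^{-1}A_{IE}R_E^T\\ R_E^T\end{bmatrix}.
\end{equation}
Then $RP=I$, and $P$ has $O(1)$ nonzeros in each row and column. For $d=2$, the vector $(G\phi)_E$ is orthogonal to $\mathcal U$, so $R$ and $P$ are the refinement-based operators of~\cite{S}. For $d=3$ there are three additional variables on each interior coarse face. On parallelepiped meshes, the number of coarse variables is asymptotic to $n/2$.

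\subsection{Jump-independent two-grid convergence}
For each fine vertex $i$, including those on $\partial\Omega$, let $V_i$ be spanned by the unknowns on the edges that meet at $i$. Let $M$ be one multiplicative Schwarz sweep over these spaces, in any order. Apart from the blocks at boundary vertices, this is the Schwarz sweep used in~\cite{S}. Each $V_i$ is $A$-orthogonal to all but $O(1)$ of the others. The standard theory~\cite{XZ} therefore gives
\begin{equation}\label{eq:schwarz}
\|z\|_{\Mt}^2\lesssim\sum_i\|z_i\|_A^2\qquad\text{whenever }z=\sum_iz_i,\quad z_i\in V_i .
\end{equation}
The sweep may be followed by any step that does not increase the $A$-norm, such as $\ell_1$-Jacobi, because this can only decrease $\Mt$.

\begin{theorem}\label{thm:twogrid}
In the setting of Section~\ref{sec:setting}, with $d\in\{2,3\}$, the operators \eqref{eq:RP} and this smoother satisfy \eqref{eq:smoothing} with $C_{\rm sm}\lesssim1$. Moreover,
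\[
\|E_{TG}\|_A^2\le1-\frac1K,\qquad K\lesssim1 .
\]
\end{theorem}

\begin{proof}
As in \cite[Theorem~3.3]{S}, we first remove a gradient. Put $\phi=\phi(e)$ and $\widehat e=e-G\phi$. The column $g_\nu$ of $G$ belongs to $V_\nu$ and has zero curl. By \eqref{eq:mass},
\[
\|G\phi\|_A^2+\sum_\nu\|\phi_\nu g_\nu\|_A^2\lesssim\beta_0h^{d-2}|e|^2\lesssim\|e\|_A^2 .
\]
The vector $PRe$ is the harmonic extension of $\widehat e_E$. Thus $\widehat e-PRe$ is the $A$-orthogonal projection of $\widehat e$ onto the interior unknowns. Splitting it over the coarse cells $Q$ gives
\[
(I-PR)e=\sum_\nu\phi_\nu g_\nu+\sum_Qz_Q,\qquad
\sum_Q\|z_Q\|_A^2\le\|\widehat e\|_A^2\lesssim\|e\|_A^2 .
\]
Unless $Q$ is a triangle, its interior edges have a common vertex, so $z_Q$ lies in a single $V_i$.

Let $Q$ be a triangle, and orient its three interior edges around the middle subtriangle. The energy of a vector $x$ on these edges is equivalent to
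\[
a(x)=\rho_0(x_1+x_2+x_3)^2+\sum_{j=1}^3\rho_jx_j^2 .
\]
Here $\rho_0=\mu_T/|T|$ for the middle subtriangle, and $\rho_j=\beta_0+\mu_T/|T|$ for the corner subtriangle at edge $j$. Number the edges so that $\rho_1\le\rho_2,\rho_3$, and write
\[
x=(-x_2,x_2,0)+(-x_3,0,x_3)+(x_1+x_2+x_3,0,0).
\]
The values of $a$ on these three terms add up to at most $5a(x)$. Each term lies in a single $V_i$, since any two of the edges share a vertex.

Each $V_i$ receives $O(1)$ terms in total, so \eqref{eq:schwarz} yields $\|(I-PR)e\|_{\Mt}^2\lesssim\|e\|_A^2$. Taking $e\in\ker R$ proves \eqref{eq:smoothing}, and \eqref{eq:gamg} gives the convergence bound.
\end{proof}

\subsection{Limits of local smoothing in three dimensions}
Let $\Omega=(0,1)^3$ be divided into $N^3$ cubes, $N=2^L$. We measure distances in the maximum norm, in units of $1/N$. A smoother has \emph{reach} $r$ if its error propagator is a product of steps $I-B_jA$, $1\le j\le s$, with the following properties:
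\begin{itemize}
\item $\|I-B_jA\|_A\le1$;
\item $B_j$ does not couple edges whose midpoints are more than $r$ apart.
\end{itemize}
The matrices $B_j$ may depend on $\mu$ in any way. The number $s$ may depend on the mesh but not on $\mu$. For example, any fixed number of Gauss--Seidel, $\ell_1$-Jacobi or vertex-patch Schwarz sweeps has reach $1$.

For scalar problems it is well known that high-contrast channels need their own coarse functions~\cite{GE}. The following example uses closed channels that link no coarse edge.

\begin{theorem}\label{thm:lower}
Fix $\beta_0>0$, an integer $r\ge1$, and $N\ge2r+5$. There is a union $\omega$ of fine cells with the following property. Let $\mu=t$ in $\omega$ and $\mu=t^2$ elsewhere. Then, for every smoother of reach $r$,
\[
\|E_{TG}\|_A\to1\qquad\text{as }t\to\infty
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $P$ is the three-dimensional refinement-based interpolation of~\cite{S};
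\item[(b)] $P$ is any matrix, possibly depending on $t$, with at most $n/(700r)$ columns.
\end{enumerate}
In case (a), \eqref{eq:smoothing} therefore holds with no constant independent of $\mu$.
\end{theorem}

\begin{proof}
In this proof, the constants $c$ may depend on $N,r,s$ and $\beta_0$, but not on $t$.

Put $\ell=2r+4$. Place boxes of $2\times2\times\ell$ cells with lower corners at the points of $4\mathbb Z\times4\mathbb Z\times(\ell+1)\mathbb Z$. At least
\[
q=\frac{N^2}{16}\Bigl\lfloor\frac N{2r+5}\Bigr\rfloor>\frac{n}{700r}
\]
of them fit into $\Omega$; here we used $n\le3N^3$. Choose $q$ of these boxes. Index the cells of a box by $\{0,1\}^2\times\{1,\dots,\ell\}$. Let $\omega$ consist, in each box, of the cells
\[
(0,0,k),\ (1,1,k)\quad(1\le k\le\ell),\qquad (1,0,1),\quad(1,0,\ell).
\]
The subgraph of the dual graph induced by $\omega$ is a disjoint union of $q$ cycles.

By \eqref{eq:exact} applied to a box, the unit circulation along its cycle is the curl of a vector supported on edges inside that box. None of these edges lies on a coarse edge, because each has an odd transverse coordinate. Let $\mathcal L$ be the span of the $q$ vectors so obtained. For $z\in\mathcal L$, the curl is supported in $\omega$, and so
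\begin{equation}\label{eq:loop}
Az=tA^{(s)}(1)z+\beta_0A^{(m)}z,\qquad \|z\|_A\ge c^{-1}\sqrt t\,|z| .
\end{equation}

Let $y_f$ be the column of $C^T$ for an interior face $f$, and put $v=B_jy_f$. The circulation $Cv$ is supported on faces within distance $r+1$ of $f$. These faces do not contain a whole cycle of $\omega$, since a cycle has height $\ell-1>2r+2$. A circulation with this support that vanishes on all faces of cells outside $\omega$ is constant along each cycle, and hence is zero. Equivalence of norms on this finite-dimensional space gives
\[
|Cv|\le c\|\curl v_h\|_{L^2(\Omega\setminus\omega)}\le ct^{-1}\|v\|_A .
\]
Applying $\|I-B_jA\|_A\le1$ to $A^{-1}y_f$ gives $\|v\|_A^2\le2y_f^Tv=2(Cv)_f$. Together, these inequalities show that $\|B_jy_f\|_A\le c/t$.

The vector $A^{(s)}(1)z$ is a combination of the $y_f$ with coefficients bounded by $c|z|$. Also, $\|B_jA\|_A\le2$ and $A\succeq\beta_0A^{(m)}$ imply $\|B_j\beta_0A^{(m)}z\|_A\le2\sqrt{\beta_0}\,|z|_{A^{(m)}}$. By \eqref{eq:loop},
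\[
\|B_jAz\|_A\le c|z|\le ct^{-1/2}\|z\|_A\qquad(z\in\mathcal L).
\]
Telescoping the product of the $s$ steps shows that the smoother changes $z$ by at most $ct^{-1/2}\|z\|_A$.

It remains to find a nonzero $z\in\mathcal L$ with $\Pi_A(P)z=0$. In case (b), one exists because $\dim\mathcal L=q$ exceeds the number of columns. In case (a), every $z\in\mathcal L$ qualifies. Indeed, the columns of $P$ are by construction $A$-orthogonal to all vectors that vanish on the coarse edges. Thus $1-ct^{-1/2}\le\|E_{TG}\|_A\le1$. The last assertion follows from \cite[Corollary~3.4]{S}.
\end{proof}

The order $n/r$ in (b) is sharp. Let $r$ be a power of two, and divide $\Omega$ into cubes of side $r$. Keep the $O(n/r)$ unknowns on their faces, interpolate harmonically, and smooth by exact solves inside the cubes. Then $E_{TG}=0$. The same count, with $r=2^k$, will appear below as the size of the graph on level $k$.

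\section{A Multilevel Method in Three Dimensions}\label{sec:multilevel}
From now on $d=3$. The construction has four steps:
\begin{enumerate}
\item Reduce \eqref{eq:system} to a problem for circulations, in which the mass term becomes a sum of coarse moments.
\item Eliminate the circulation, which leaves a hierarchy of operators acting on moments.
\item Approximate the operator on level $k$ using a graph with $\Ot(n/2^k)$ edges.
\item Invert the operator on level $0$ by a cycle with two recursive calls.
\end{enumerate}
All statements are conditional on the success of the calls to Proposition~\ref{prop:graph}. Constants that depend only on $\Omega$ and the coarsest mesh are regarded as known to the algorithm.

\subsection{Fluxes and moments}
For a vector $b$ on the interior faces, let $b_h$ be the Raviart--Thomas field with these fluxes. On each cell, $\|b_h\|_{L^2(T)}^2\simeq h^{-1}\sum_{f\subset T}b_f^2$. If $b=Cu$, then $b_h=\curl u_h$. With \eqref{eq:mass}, this gives
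\begin{equation}\label{eq:diag}
\|u\|_A^2\simeq\beta_0h\bigl(|Cu|_W^2+|u|^2\bigr),\qquad
W=\diag(w_f),\quad w_f=\frac1{\beta_0h^2}\sum_{T\supset f}\mu_T .
\end{equation}

Let $\mathcal V_j$ be the space of continuous, piecewise linear or trilinear vector fields on $\T_j$, without boundary conditions. Let $\{\psi_{j,i}\}_i$ be its nodal basis. Define the scaled moments
\[
(X_jb)_i=\sigma(hh_j)^{-1/2}(b_h,\psi_{j,i})_{L^2},\qquad1\le j\le L .
\]
Since $\sum_i(b_h,\psi_{j,i})^2\lesssim h_j^3\|b_h\|_{L^2}^2\simeq h_j^3h^{-1}|b|^2$, we can fix $\sigma\simeq1$ so that
\begin{equation}\label{eq:Xbound}
X_j^TX_j\preceq3\cdot4^{j-1}I .
\end{equation}
Write $X_{>k}$ for the matrix obtained by stacking $X_{k+1},\dots,X_L$, and put $X=X_{>0}$. By \eqref{eq:Xbound}, $I+X^TX\preceq4^LI$. The spaces $\mathcal V_j$ are nested, so $X$ and $X^T$ are applied in $O(n)$ operations.

\begin{lemma}\label{lem:moments}
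For every $u\in\mathbb R^n$,
\[
\min_\phi|u-G\phi|^2\simeq|Cu|^2+|XCu|^2 .
\]
\end{lemma}

\begin{proof}
Put $b_h=\curl u_h$. Let $\rho$ be the $L^2$ distance from $u_h$ to the discrete gradients, and let $\|\cdot\|_{-1}$ be the norm dual to that of $H^1(\Omega)^3$. Integration by parts and the inverse inequality give
\[
\|b_h\|_{-1}+h\|b_h\|_{L^2}\lesssim\rho .
\]

For the converse, choose $\varphi\in H_0^1(\Omega)$ so that $v=u_h-\nabla\varphi$ is divergence free. Since $\partial\Omega$ is connected, $v=\curl\Psi$ with $\|\Psi\|_{H^1}\lesssim\|v\|_{L^2}$; see~\cite{ABDG}. As $v\in H_0(\curl)$, we have $\|v\|_{L^2}^2=(b_h,\Psi)$, and so $\|v\|_{L^2}\lesssim\|b_h\|_{-1}$. There are projections onto the finite element spaces with boundary conditions that are uniformly bounded in $L^2$ and commute with the gradient~\cite{CW,EG}. The edge element projection maps $v$ to $u_h$ minus a discrete gradient. Hence $\rho\lesssim\|b_h\|_{-1}$.

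Approximating an $H^1$ test field by its quasi-interpolant in $\mathcal V_0$ now shows that
\[
\rho^2\simeq h^2\|b_h\|_{L^2}^2+\sup_{0\ne\Psi\in\mathcal V_0}\frac{(b_h,\Psi)^2}{\|\Psi\|_{H^1}^2}.
\]
By the optimality of the BPX preconditioner~\cite{BPX,Osw}, the supremum is equivalent to
\[
\sum_{j=0}^Lh_j^{-1}\sum_i(b_h,\psi_{j,i})^2 .
\]
The term $j=0$ is $\lesssim h^2\|b_h\|_{L^2}^2$. Dividing by $h$ and using \eqref{eq:mass} completes the proof.
\end{proof}

We next recover an edge vector from its curl. The curl must be reproduced exactly, because the weights $w_f$ have no upper bound.

\begin{lemma}\label{lem:potential}
In $\Ot(n)$ operations one can construct a linear map $\Phi$ from face vectors to edge vectors such that
\[
C\Phi b=b,\qquad|\Phi b|^2\lesssim|b|^2+|Xb|^2\qquad(b\in\Z).
\]
Both $\Phi$ and $\Phi^T$ are applied in $\Ot(n)$ operations.
\end{lemma}

\begin{proof}
We first build a right inverse $\Phi_k$ of the curl on each mesh $\T_k$. On $\T_L$ we take the pseudoinverse. Given a circulation $b$ on $\T_k$, $k<L$, proceed as follows.

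Sum the fluxes over the faces of $\T_{k+1}$. This gives a circulation on $\T_{k+1}$. Apply $\Phi_{k+1}$, embed the resulting N\'ed\'elec field in the space on $\T_k$, and subtract its curl from $b$. The remainder has zero total flux through each face of $\T_{k+1}$. Its four fluxes in such a face can therefore be removed by subtracting the curl of a vector on the edges inside that face. What is left is a sum of circulations inside the cells of $\T_{k+1}$. By \eqref{eq:exact} on each cell, these are curls of vectors on the edges inside the cells. Define $\Phi_kb$ as the sum of the three edge vectors found.

We solve the local problems by pseudoinverses of incidence matrices of bounded size, so $\Phi_k$ is a linear map on all face vectors. Its Euclidean norm satisfies $\|\Phi_k\|\lesssim1+\|\Phi_{k+1}\|$. Thus $\|\Phi_0\|\le n^{O(1)}$, and $\Phi_0$ and its transpose cost $O(n)$ operations.

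Choose $Y_G\approx_\delta(G^TG)^{-1}$ with $\delta=n^{-O(1)}$ so small that $2\delta\|\Phi_0\|\le1$. Put $\Phi=(I-GY_GG^T)\Phi_0$. Then $C\Phi b=b$ for $b\in\Z$, and
\[
|\Phi b|\le\min_\phi|\Phi_0b-G\phi|+2\delta|\Phi_0b|\le\min_\phi|\Phi_0b-G\phi|+|b| .
\]
Now apply Lemma~\ref{lem:moments}.
\end{proof}

Let the columns of $Z$ be a basis of $\Z$; this basis is used only in the analysis. For an SPD matrix $S$, define its inverse on circulations by
\[
\Gamma[S]=Z(Z^TSZ)^{-1}Z^T .
\]
The map $S\mapsto\Gamma[S]$ reverses the order $\preceq$. With $\tau=S^{-1}$, we have the standard identities
\begin{equation}\label{eq:dual}
\Gamma[S]=\tau-\tau D^T(D\tau D^T)^\dagger D\tau\preceq\tau,\qquad
y^T\Gamma[S]y=\min_p|y-D^Tp|_\tau^2 .
\end{equation}

By \eqref{eq:exact}, every $u$ has a unique representation $u=G\phi+\Phi b$ with $b\in\Z$, and then $b=Cu$. Lemmas~\ref{lem:moments} and~\ref{lem:potential} give $|b|^2+|Xb|^2\lesssim|u|^2$ and $|\Phi b|\lesssim|u|$. Hence $|u|^2\simeq|G\phi|^2+|b|^2+|Xb|^2$. Inserting this in \eqref{eq:diag} and inverting, we obtain
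\begin{equation}\label{eq:Ainv}
A^{-1}\simeq\frac1{\beta_0h}\Bigl(G(G^TG)^{-1}G^T+\Phi H\Phi^T\Bigr),\qquad H=\Gamma[W+I+X^TX].
\end{equation}
It remains to approximate $H$.

\subsection{The hierarchy}
On level $k$ we replace the moments $X_1,\dots,X_k$ by a diagonal shift. For $0\le k\le L$, define
\[
W_k=W+4^kI,\qquad\Gamma_k=\Gamma[W_k],\qquad F_k=I+X_{>k}\Gamma_kX_{>k}^T .
\]
The matrix $F_k$ acts on vectors $c=(c_{k+1},\dots,c_L)$ with $O(n/8^k)$ entries, and $F_L$ is empty. By the Woodbury identity, $H=\Gamma_0-\Gamma_0X^TF_0^{-1}X\Gamma_0$.

Partition $F_k$ into two blocks, the first corresponding to $c_{k+1}$. For a matrix $F$ partitioned in this way, write $\Sc(F)=F_{22}-F_{21}F_{11}^{-1}F_{12}$.

\begin{lemma}\label{lem:hierarchy}
For $0\le k<L$,
\[
I\preceq(F_k)_{11}\preceq4I,\qquad F_{k+1}\preceq\Sc(F_k)\preceq(F_k)_{22}\preceq4F_{k+1}.
\]
\end{lemma}

\begin{proof}
We have $\Gamma_k\preceq4^{-k}I$, so \eqref{eq:Xbound} gives $X_{k+1}\Gamma_kX_{k+1}^T\preceq3I$. This proves the first claim. The Woodbury identity shows that
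\[
\Sc(F_k)=I+X_{>k+1}\,\Gamma[W_k+X_{k+1}^TX_{k+1}]\,X_{>k+1}^T .
\]
Again by \eqref{eq:Xbound},
\[
W_k\preceq W_k+X_{k+1}^TX_{k+1}\preceq W_{k+1}\preceq4W_k .
\]
Applying $\Gamma[\cdot]$ reverses these inequalities and proves the second claim.
\end{proof}

\subsection{Sparse approximation of the hierarchy}
Fix $\eps=1/L$. On level $0$ we need an approximation whose values are exact circulations.

\begin{lemma}\label{lem:flow}
In $\Ot(n)$ operations one can construct a symmetric operator $\Gt\approx_\eps\Gamma_0$ with range $\Z$ that is applied in $\Ot(n)$ operations.
\end{lemma}

\begin{proof}
Let $m\simeq n$ be the number of interior faces. Compute a minimum spanning tree of the dual graph for the weights $(W_0)_{ff}$. Let $Jb$ be the circulation that agrees with $b$ off the tree. Then $J$ is a projection onto $\Z$, and $J$ and $J^T$ are applied in $O(m)$ operations.

The fundamental cycle of a face $f$ outside the tree has at most $m$ faces, each of weight at most $(W_0)_{ff}$. Therefore
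\[
|Jb|_{W_0}\le\sum_f|b_f|\sqrt{m(W_0)_{ff}}\le m|b|_{W_0}.
\]
With $\tau=W_0^{-1}$, it follows that
\[
y^TJ\tau J^Ty=\max_{b\ne0}\frac{(y^TJb)^2}{|b|_{W_0}^2}
\le m^2\max_{0\ne z\in\Z}\frac{(y^Tz)^2}{|z|_{W_0}^2}=m^2\,y^T\Gamma_0y .
\]
Take $Y\approx_\delta(D\tau D^T)^\dagger$ with $\delta=\eps/(4m^2)$, and set
\[
\Gt=J(\tau-\tau D^TYD\tau)J^T .
\]
By \eqref{eq:dual}, the middle factor differs from $\Gamma_0$ by a matrix between $-2\delta\tau$ and $2\delta\tau$. Since $J\Gamma_0J^T=\Gamma_0$, we conclude that $(1-\eps/2)\Gamma_0\preceq\Gt\preceq(1+\eps/2)\Gamma_0$.
\end{proof}

We define $\Ft_0=I+X\Gt X^T$, so that $\Ft_0\approx_\eps F_0$. On coarser levels we use the fact that $X_{>k}^Tc$ depends on only $O(1)$ parameters in each cell of $\T_k$. This allows us to eliminate the fine cells inside it during the setup.

\begin{lemma}\label{lem:sparse}
For $1\le k<L$, one can construct in $\Ot(n)$ operations a symmetric operator $\Ft_k\approx_\eps F_k$ that is applied in $\Ot(n/2^k)$ operations.
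\end{lemma}

\begin{proof}
Put $\tau=W_k^{-1}$, $y=X_{>k}^Tc$ and $\delta=4^{-L}\eps/100$. By \eqref{eq:dual} and \eqref{eq:Xbound},
\begin{equation}\label{eq:Fform}
c^TF_kc=|c|^2+\min_p|y-D^Tp|_\tau^2,\qquad|y|_\tau\le2^L|c| .
\end{equation}
We change this quadratic form three times, each time by a factor within $e^{\pm\eps/4}$.

\emph{Local graphs.}
Assign each interior fine face to one cell $Q\in\T_k$ that contains it. The faces assigned to $Q$ form a connected subgraph of the dual graph with $O(8^k)$ edges. Let $D_Q$ be its incidence matrix and $\Lambda_Q=D_Q\tau D_Q^T$ its Laplacian, with $\tau$ restricted to these faces. Call a vertex of this subgraph a \emph{terminal} if it is a fine cell with a face in $\partial Q\setminus\partial\Omega$. There are $O(4^k)$ terminals, and no other vertex belongs to a second subgraph.

The entries of $y$ are the $L^2$ products of the Raviart--Thomas basis functions with the field
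\[
\psi=\sigma\sum_{j>k}(hh_j)^{-1/2}\sum_ic_{j,i}\psi_{j,i}\in\mathcal V_k .
\]
The nodal values of $\psi$ on $\T_k$ are computed from $c$ in $O(n/8^k)$ operations. The restriction $y_Q$ of $y$ to the faces assigned to $Q$ is a linear function of the $O(1)$ nodal values on $Q$ and its neighbors. We denote these values by $\psi_Q$.

\emph{First change: approximate local solves.}
Choose $Y_Q\approx_\delta\Lambda_Q^\dagger$, and put
\[
q_Q=\Lambda_Q^\dagger D_Q\tau y_Q,\qquad\widetilde q_Q=Y_QD_Q\tau y_Q .
\]
Then $|q_Q|_{\Lambda_Q}\le|y_Q|_\tau$ and $|\widetilde q_Q-q_Q|_{\Lambda_Q}\le2\delta|y_Q|_\tau$. The residual $y_Q-D_Q^Tq_Q$ is $\tau$-orthogonal to $\range D_Q^T$. Hence
\[
g(p)^2:=|y-D^Tp|_\tau^2=\sum_Q\Bigl(|y_Q-D_Q^Tq_Q|_\tau^2+|q_Q-p|_{\Lambda_Q}^2\Bigr).
\]
Define $\widetilde g(p)$ by the last expression with $\widetilde q_Q$ in place of $q_Q$. The triangle inequality and \eqref{eq:Fform} give
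\[
|\widetilde g(p)-g(p)|\le3\delta|y|_\tau\le3\delta2^L|c|\qquad\text{for all }p .
\]
Since $|c|\le|c|_{F_k}$, the quadratic form $|c|^2+\min_p\widetilde g(p)^2$ is within a factor $e^{\pm\eps/4}$ of $c^TF_kc$.

\emph{Second change: sparse Schur complements.}
Minimizing $\widetilde g(p)^2$ over the nonterminal entries of $p$ replaces each $\Lambda_Q$ by its Schur complement onto the terminals. By Proposition~\ref{prop:graph}(ii), we can replace this in turn by a Laplacian $\widetilde\Lambda_Q\approx_{\eps/4}\Sc(\Lambda_Q)$ with $\Ot(4^k)$ edges.

The union of these graphs is a connected multigraph with $\Ot(4^k\cdot n/8^k)=\Ot(n/2^k)$ edges. Let $\widehat D$ be its incidence matrix, $\widehat\tau$ its weights, and $\widehat\Lambda=\widehat D\widehat\tau\widehat D^T$. On the edges of $\widetilde\Lambda_Q$, let $\widehat y$ consist of the differences of $\widetilde q_Q$ between the endpoints. After minimizing over the terminal entries, the form becomes
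\begin{equation}\label{eq:reduced}
|c|^2+\sum_Q|y_Q-D_Q^T\widetilde q_Q|_\tau^2+|\widehat y|_{\widehat\tau}^2
-(\widehat D\widehat\tau\widehat y)^T\widehat\Lambda^\dagger(\widehat D\widehat\tau\widehat y).
\end{equation}
It is at least $|c|^2$.

\emph{Third change: an approximate global solve.}
Replace $\widehat\Lambda^\dagger$ in \eqref{eq:reduced} by $\widehat Y\approx_\delta\widehat\Lambda^\dagger$, and let $\Ft_k$ be the matrix of the resulting form. The change is at most $2\delta|\widehat y|_{\widehat\tau}^2$. A Schur complement does not increase energy, so
\[
|\widehat y|_{\widehat\tau}^2\le e^{\eps/4}\sum_Q|\widetilde q_Q|_{\Lambda_Q}^2\le2|y|_\tau^2\le2\cdot4^L|c|^2 .
\]
The change is thus at most $0.04\,\eps|c|^2$, and $\Ft_k\approx_\eps F_k$.

\emph{Cost.}
For each $Q$ we store two objects. One is the matrix of the form $\psi_Q\mapsto|y_Q-D_Q^T\widetilde q_Q|_\tau^2$, which has $O(1)$ entries. The other is the matrix that maps $\psi_Q$ to the terminal values of $\widetilde q_Q$, which has $O(4^k)$ entries. They are computed with $O(1)$ applications of $Y_Q$. Including $\widetilde\Lambda_Q$, the setup costs $\Ot(8^k)$ for each $Q$, and so $\Ot(n)$ in total. An application of $\Ft_k$ uses only the map from $c$ to $\psi$, the stored matrices, the reduced graph, their transposes, and $\widehat Y$. It costs $\Ot(n/2^k)$.
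\end{proof}

\subsection{Jump-independent multilevel convergence}
We define preconditioners $B_k$ for $\Ft_k$, from coarse to fine. Let $B_L$ and $\Ft_L$ be empty, and let $a_L=1$. For $k<L$, write $F=\Ft_k$ and $a=a_{k+1}$. By Lemma~\ref{lem:hierarchy}, the spectrum of $F_{11}$ lies in $[1/2,7]$. With $s=O(\log L)$ terms, the polynomial
\[
Y_k=\frac17\sum_{i<s}\Bigl(I-\frac17F_{11}\Bigr)^i
\]
therefore places the spectrum of $Y_kF_{11}$ in $[1-\eps/20,1]$. Set
\begin{gather}
P_k=\begin{bmatrix}-Y_kF_{12}\\ I\end{bmatrix},\qquad
V_k=\frac{(1+a)B_{k+1}-B_{k+1}\Ft_{k+1}B_{k+1}}{(1+a)^2},\notag\\
B_k=e^{-3\eps}\left(\begin{bmatrix}Y_k&0\\0&0\end{bmatrix}+P_kV_kP_k^T\right),\qquad
a_k=e^{-6\eps}\frac{a}{(1+a)^2}.\label{eq:cycle}
\end{gather}
Here $P_k$ approximates the ideal interpolation for $F$, and $V_k$ calls $B_{k+1}$ twice.

\begin{lemma}\label{lem:cycle}
The operator $B_k$ is SPD, and the spectrum of $B_k\Ft_k$ lies in $[a_k,1]$. Moreover,
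\[
a_0^{-1}\le e^6(1+3L),
\]
and $B_0$ is applied in $\Ot(n)$ operations.
\end{lemma}

\begin{proof}
Assume the spectral claim on level $k+1$. Schur complements preserve the relation $\approx_\eps$. Lemma~\ref{lem:hierarchy} therefore gives
\begin{equation}\label{eq:perturbed}
e^{-2\eps}\Ft_{k+1}\preceq\Sc(F)\preceq4e^{2\eps}\Ft_{k+1},\qquad F_{22}\preceq4e^{2\eps}\Sc(F).
\end{equation}
The polynomial $x(1+a-x)/(1+a)^2$ maps $[a,1]$ into $[a/(1+a)^2,1/4]$. Hence $V_k$ is SPD, and the spectrum of $V_k\Sc(F)$ lies in
\[
\mathcal I=\bigl[e^{-2\eps}a/(1+a)^2,\ e^{2\eps}\bigr].
\]
The spectrum of $Y_kF_{11}$ also lies in $\mathcal I$.

Put
\[
U=\begin{bmatrix}I&-Y_kF_{12}\\0&I\end{bmatrix},\qquad\Delta=\diag(F_{11},\Sc(F)),
\]
so that $B_k=e^{-3\eps}U\diag(Y_k,V_k)U^T$. Completing the square gives
\[
|Ux|_F^2=\bigl|x_1+(I-Y_kF_{11})F_{11}^{-1}F_{12}x_2\bigr|_{F_{11}}^2+|x_2|_{\Sc(F)}^2 .
\]
By \eqref{eq:perturbed},
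\[
\bigl|(I-Y_kF_{11})F_{11}^{-1}F_{12}x_2\bigr|_{F_{11}}
\le\frac\eps{20}|x_2|_{F_{22}}\le\frac{\eps e^\eps}{10}|x_2|_{\Sc(F)}\le\frac\eps6|x|_\Delta .
\]
Thus $|Ux|_F$ lies between $(1\pm\eps/6)|x|_\Delta$, and $U^TFU\approx_\eps\Delta$. The matrix $B_kF$ is similar to $e^{-3\eps}\diag(Y_k,V_k)U^TFU$, so its spectrum lies in $[a_k,1]$. For $k=L-1$ the second block is absent, and the same argument starts the induction.

Since $a_{k+1}\le1$, the recursion \eqref{eq:cycle} gives
\[
a_k^{-1}=e^{6\eps}\bigl(a_{k+1}^{-1}+2+a_{k+1}\bigr)\le e^{6\eps}\bigl(a_{k+1}^{-1}+3\bigr).
\]
Iterating $L$ times, with $\eps L=1$, proves the bound on $a_0^{-1}$.

An application of $B_k$ uses $\Ft_k$ a total of $O(\log L)$ times, $\Ft_{k+1}$ once, and $B_{k+1}$ twice. Level $k$ is therefore visited $2^k$ times, at a cost of $\Ot(n/2^k)$ for each visit. Summing over the $L=O(\log n)$ levels gives $\Ot(n)$.
\end{proof}

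The constant $4$ in Lemma~\ref{lem:hierarchy} is essential to this argument. With a larger constant, two recursive calls would give a bound on $a_0^{-1}$ that is exponential in $L$. With three calls, the work bound would be exponential in $L$ times $n$.

\begin{theorem}\label{thm:main}
Let $d=3$, and let $\Omega$ and the meshes be as in Section~\ref{sec:setting}. Let $\beta_0>0$ be constant, and let $\mu$ be any positive function that is constant on each cell of $\T_0$. A randomized setup of $O(n\log^cn)$ exact arithmetic operations produces, with probability at least $1-1/n$, an SPD operator $B$ such that
\[
\|I-BA\|_A\le\frac12 .
\]
The operator $B$ is applied in $O(n\log^cn)$ operations. The exponent $c$ is absolute, and the implied constants depend only on $\Omega$ and the coarsest mesh.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flow}, $\Gt=Z\Sigma^{-1}Z^T$ for some $\Sigma\approx_\eps Z^TW_0Z$. The Woodbury identity gives
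\[
\widetilde H:=\Gt-\Gt X^T\Ft_0^{-1}X\Gt=Z\bigl(\Sigma+Z^TX^TXZ\bigr)^{-1}Z^T\approx_\eps H .
\]
In particular $\widetilde H\succeq0$, so $\Gt X^T\Ft_0^{-1}X\Gt\preceq\Gt$. Also, $W_0+X^TX\preceq4^LW_0$ implies $\Gt\preceq e^\eps4^LH$.

By Lemma~\ref{lem:cycle}, we can choose $s=O(L^2)$ with $(1-a_0)^s\le4^{-L}$. The symmetric operator $V=\sum_{i<s}(I-B_0\Ft_0)^iB_0$ then satisfies
\[
0\preceq\Ft_0^{-1}-V\preceq4^{-L}\Ft_0^{-1}.
\]
Put $\widehat H=\Gt-\Gt X^TVX\Gt$. We obtain $\widetilde H\preceq\widehat H\preceq\widetilde H+4^{-L}\Gt$, and hence
\[
e^{-\eps}H\preceq\widehat H\preceq2e^\eps H .
\]

With $Y_G$ from the proof of Lemma~\ref{lem:potential}, define
\[
\widehat B=\frac1{\beta_0h}\bigl(GY_GG^T+\Phi\widehat H\Phi^T\bigr).
\]
By \eqref{eq:Ainv}, $c_1A^{-1}\preceq\widehat B\preceq c_2A^{-1}$ with $c_1,c_2\simeq1$. Choose $s'=O(1)$ such that $(1-c_1/c_2)^{s'}\le1/2$, and set
\[
B=c_2^{-1}\sum_{i<s'}\bigl(I-c_2^{-1}\widehat BA\bigr)^i\widehat B .
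\]
Then $B$ is SPD, and $I-BA=(I-c_2^{-1}\widehat BA)^{s'}$ has $A$-norm at most $1/2$.

The bounds on the work follow from Lemmas~\ref{lem:potential}, \ref{lem:flow}, \ref{lem:sparse} and~\ref{lem:cycle}. The setup makes $O(n)$ calls to Proposition~\ref{prop:graph}. With a sufficiently large fixed exponent $a$ there, all of them succeed with probability at least $1-1/n$.
\end{proof}

\begin{corollary}\label{cor:solve}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the setup has succeeded. For every $f$ and every $0<\eta\le1/2$, one can compute $\widetilde u$ with
\[
\|\widetilde u-A^{-1}f\|_A\le\eta\|A^{-1}f\|_A
\]
in $O(n\log^cn\,\log(1/\eta))$ operations, independently of $\mu$ and $\beta_0$.
\end{corollary}

\begin{proof}
Perform $\lceil\log_2(1/\eta)\rceil$ steps of $u\leftarrow u+B(f-Au)$, starting from zero.
\end{proof}

\section{Conclusions}\label{sec:conc}
On uniformly refined meshes and with a constant shift, jump-independent convergence for the curl--curl equation needs no assumption on the arrangement of $\mu$ and no smoothing hypothesis. For vertex-patch smoothing, the refinement-based two-grid bound of~\cite{S} becomes unconditional in two dimensions. In three dimensions the coarse variables must be changed, and variables on coarse faces suffice. The multilevel method of Section~\ref{sec:multilevel} also removes the exact coarse solve and has nearly linear cost.

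The multilevel result is a complexity bound. We have not implemented the method, optimized its logarithmic factors, or analyzed rounding errors. It uses the mesh hierarchy and does not cover arbitrary jumps in the mass coefficient. We do not know whether the same convergence can be achieved with $O(n)$ work.

\end{document}
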